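\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cK}{\mathcal K}
\newcommand{\h}{h_{\mathrm B}}
\newcommand{\avg}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\maj}{maj}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{The Exact Capacity of the Binary\\ Strongly-Limited Memoryless Adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\allowdisplaybreaks

\begin{abstract}
A memoryless adversary knows the code, but sees only the current bit when it decides whether to flip that bit. It is strongly-$p$-limited if, with probability tending to one, it flips at most a fraction $p+o(1)$ of the bits. Mazumdar (2014) gave an upper bound on the capacity of this channel and left its tightness open.

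We determine the capacity for all $p\le\frac12$ in his setting: codes are deterministic, and the tolerated average error probability is an arbitrarily small constant, fixed before the length grows. For $\frac14<p<\frac12$ the capacity is strictly below his bound, and yet positive, so the Plotkin bound does not govern this channel. The erasure version is solved as well. We also show that the order of limits matters. If one code family must have vanishing error probability against every such bit-flipping adversary, then no positive rate is possible for $p\ge\frac14$.
\end{abstract}

\section{Introduction}
A binary symmetric channel BSC($p$) has positive capacity for every $p<\frac12$. An adversary that reads the whole codeword and then flips a fraction $p$ of its bits prevents communication already at $p=\frac14$, by the Plotkin bound. The threshold is still $\frac14$ for a causal adversary, which cannot see future bits \cite{dey2013}. The causal capacity, with stochastic encoding, was later found in \cite{chen2015}. The monograph \cite{dey2024} surveys these and other intermediate models.

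Mazumdar \cite{mazumdar2014} asked whether the threshold $\frac14$ survives when the adversary cannot see past bits either. He proved that the capacity of this channel is at most
\begin{equation}\label{eq:U}
U(p)=\begin{cases}1-\h(p), & p\le\frac14,\\
\h(1-3p+4p^2)-\h(p), & \frac14<p\le\frac12,\end{cases}
\end{equation}
where $\h$ is the binary entropy function and logarithms are to base $2$. We know of no later improvement of \eqref{eq:U}, and of no positive lower bound for any $p\ge\frac14$. In this paper we find the capacity.

\subsection{The memoryless adversary}
We write bits as $\pm1$. For $u,v\in\mathbb R^n$, let $uv$ be the coordinatewise product, and let
$$
\ip uv=\frac1n\sum_{i=1}^n u_iv_i,\qquad \|u\|^2=\ip uu .
$$
Two words $x,x'$ are at Hamming distance $n(1-\ip x{x'})/2$.

A code is a set $\cC\subseteq\{\pm1\}^n$ together with a decoder, which may be randomized. The transmitted codeword is uniform on $\cC$, and all error probabilities are averaged over it.

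A {\em pattern} $s$ consists of $n$ maps $\{\pm1\}\to\{\pm1\}$, one for each coordinate. There are $4^n$ patterns. Each has the form
$$
s(x)=a+bx,\qquad (a_i,b_i)\in\{(0,\pm1),(\pm1,0)\}.
$$
Put $\beta=\frac1n\sum_ib_i$. As $|a_i|\le1-b_i$, every word $x$ satisfies
\begin{equation}\label{eq:pattern}
\ip{s(x)}x=\beta+\ip ax,\qquad \ip ax\le1-\beta .
\end{equation}
A {\em strategy} is a random pattern that is independent of the transmitted codeword. Its law may depend on the code. As in \cite{mazumdar2014}, its $n$ maps may be correlated.

\begin{definition}
A strategy is {\em $(p,\delta)$-limited} if it flips more than $pn$ bits with probability at most $\delta$, the probability being over both the pattern and the codeword. Given a code family $(\cC_n)_{n\ge1}$, an {\em adversary} is a sequence of strategies, one for each $n$. It is {\em strongly-$p$-limited} if it is $(p+\tau,o(1))$-limited for every fixed $\tau>0$.
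\end{definition}

The rate of a family is $\limsup_n\frac1n\log|\cC_n|$. For $\epsilon\ge0$, let $C_{s,\epsilon}(p)$ be the supremum of the rates of families whose error probability has limit superior at most $\epsilon$ against every strongly-$p$-limited adversary. The {\em capacity} is
\begin{equation}\label{eq:cap}
C_s(p)=\inf_{\epsilon>0}C_{s,\epsilon}(p).
\end{equation}
This is the definition in \cite[Eq.~(6)]{mazumdar2014}, read with the convention stated there that a code means a code family.

One could instead prescribe the $o(1)$ terms. That is, one could fix $\tau_n\downarrow0$ and $\delta_n\downarrow0$, and admit at length $n$ exactly the $(p+\tau_n,\delta_n)$-limited strategies. Propositions~\ref{prop:upper} and~\ref{prop:lower} show that this does not change \eqref{eq:cap}, provided that $\log(1/\delta_n)=o(n)$.

\subsection{Earlier work and contributions}
The model is an arbitrarily varying channel with four states. It differs from the constrained channels of Csisz\'ar and Narayan \cite{csiszar1988} in that the cost of a state depends on the input. The set of admissible strategies therefore depends on the code, and our construction exploits this.

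Guruswami and Smith \cite[Sec.~3.2]{guruswami2013} showed that no positive rate is possible for $p>\frac14$ in two nearby models. In one, the memoryless adversary is limited only in expectation. In the other, it may count the bits it has flipped. Neither result covers \eqref{eq:cap}.

Secs.~\ref{sec:imitate} and~\ref{sec:tools} contain three lemmas. In Sec.~\ref{sec:strong} we determine $C_s(p)$. It equals $1-\h(p)$ for $p\le\frac14$, and it lies strictly between $0$ and $U(p)$ for $\frac14<p<\frac12$. The codes give up a small constant fraction of their words, whose only purpose is to make dangerous patterns exceed the budget. In the same section we show that $U(p)$ is the capacity when different messages may share a codeword, and we treat erasures. In Sec.~\ref{sec:zero} we show that $C_{s,0}(p)=0$ for $p\ge\frac14$. For $p<\frac14$, achievability needs only the methods of \cite{csiszar1988}; our contribution is the range $p\ge\frac14$.

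\section{Imitating a codeword}\label{sec:imitate}
The following attack is a symmetrization in the sense of \cite{csiszar1988}. Its special case $\cB=\cC$, $m=0$ is the attack used in \cite{guruswami2013,mazumdar2014}.

\begin{lemma}\label{lem:imitate}
Let $\emptyset\ne\cB\subseteq\cC$ and $m\in[-1,1]^n$. Draw $X'$ uniformly from $\cB$. Independently, draw $Z\in\{\pm1\}^n$ with independent coordinates and mean $-m$. Consider the strategy $x_i\mapsto\maj(x_i,X'_i,Z_i)$.
\begin{enumerate}
\item The error probability of any decoder is at least $(|\cB|-1)/(2|\cC|)$.
\item Given the transmitted word $x$ and $X'=x'$, the flips are independent, and their expected fraction is
\begin{equation}\label{eq:cost}
\tfrac14\big(1-\ip x{x'-m}-\ip{x'}m\big).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For distinct $x,x'\in\cB$, the ordered pairs $(x,x')$ and $(x',x)$ give the same output distribution. Their conditional error probabilities thus add up to at least $1$. Each ordered pair has probability $1/(|\cB||\cC|)$, and there are $\binom{|\cB|}2$ unordered pairs. This proves the first claim.

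Bit $i$ is flipped exactly when $x_i\ne x_i'$ and $Z_i\ne x_i$. The probability of this is
$$
\frac{1-x_ix_i'}2\cdot\frac{1+x_im_i}2=\frac{1-x_i(x_i'-m_i)-x_i'm_i}4 .
$$
Averaging over $i$ gives \eqref{eq:cost}.
\end{IEEEproof}

\section{Distance, entropy and random codes}\label{sec:tools}
For $|t|\le1$ put
\begin{equation}\label{eq:eta}
\eta(t)=\h\Big(\frac{1-t}2\Big)=1-\frac1{\ln2}\sum_{k\ge1}\frac{t^{2k}}{2k(2k-1)} .
\end{equation}
The series gives three facts on $[0,1]$. The function $\eta$ is strictly decreasing, the function $v\mapsto\eta(\sqrt v)$ is concave, and $t\mapsto\eta(\rho t)-\eta(t)$ is nondecreasing for each $\rho\in[0,1]$.

Two nearly independent random words can be far apart only at a cost in entropy. For independent words this trade-off appears in Ordentlich, Polyanskiy and Shayevitz \cite[Lemma~1]{ordentlich2019}. We need a version that allows weak dependence and passes one word through a channel. The dependence is removed by conditioning, as in the wringing method of Dueck and Ahlswede \cite{ahlswede1982}.

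\begin{lemma}\label{lem:entropy}
Let $X,G\in\{\pm1\}^n$ be random with $I(X;G)\le\iota n$. Let $Y$ be the output of BSC($q$) on input $X$, with noise independent of $(X,G)$, and suppose $\theta=1-2q>0$. Then there are $\rho,\sigma\in[0,1]$ such that
\begin{align}
I(X;Y)/n&\le\eta(\theta\rho)-\eta(\theta)+\iota,\label{eq:e1}\\
H(G|X)/n&\le\eta(\sigma),\label{eq:e2}\\
|\avg\ip XG|&\le\rho\sigma+\sqrt{2\iota}/\theta.\label{eq:e3}
\end{align}
\end{lemma}
\begin{IEEEproof}
Let $T_i=(Y_1,G_1,\dots,Y_{i-1},G_{i-1})$. Put $\alpha_i=\avg[X_i|T_i]$ and $\alpha_i'=\avg[G_i|T_i]$, so that $\avg[Y_i|T_i]=\theta\alpha_i$. Define
$$
\rho^2=\frac1n\sum_i\avg\alpha_i^2,\qquad\sigma^2=\frac1n\sum_i\avg(\alpha_i')^2 .
$$
By the chain rule and the concavity of $\eta(\sqrt v)$,
\begin{align*}
H(Y|G)&\le\sum_iH(Y_i|T_i)=\sum_i\avg\eta(\theta\alpha_i)\le n\eta(\theta\rho),\\
H(G|Y)&\le\sum_iH(G_i|T_i)=\sum_i\avg\eta(\alpha_i')\le n\eta(\sigma).
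\end{align*}
Data processing gives $I(Y;G)\le\iota n$ and $H(G|X)\le H(G|Y)$. Since $H(Y|X)=n\eta(\theta)$, we obtain \eqref{eq:e1} and \eqref{eq:e2}.

The chain rule also gives
$$
\sum_iI(Y_i;G_i|T_i)\le\sum_iI(Y_i;G|Y_1,\dots,Y_{i-1})\le\iota n .
$$
By Pinsker's inequality for each value of $T_i$, followed by Jensen's inequality,
$$
\big|\avg[Y_iG_i]-\theta\,\avg[\alpha_i\alpha_i']\big|\le\sqrt{2I(Y_i;G_i|T_i)} .
$$
The average of the right side over $i$ is at most $\sqrt{2\iota}$. Moreover $\avg[Y_iG_i]=\theta\,\avg[X_iG_i]$, and $|\frac1n\sum_i\avg[\alpha_i\alpha_i']|\le\rho\sigma$ by Cauchy--Schwarz. This proves \eqref{eq:e3}.
\end{IEEEproof}

The next lemma lets one random code serve against all $4^n$ patterns. In it, $v\to v'$ should be read as ``when $v$ is sent, the decoder might prefer $v'$.'' The proof combines the sequential exposure of codewords from \cite{csiszar1988} with the usual list-size estimate for random codes \cite{elias1991}.

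\begin{lemma}\label{lem:sample}
Let $V_1,\dots,V_M$ be independent random elements of a finite set, with laws $P_1,\dots,P_M$, and let $\bar P=\frac1M\sum_lP_l$. Let $\mu,\lambda>0$ and $L\ge1$. Suppose that a relation $\to$ satisfies
\begin{enumerate}
\item[(i)] $\bar P\{v':v\to v'\}\le\mu/M$ for every $v$;
\item[(ii)] $\bar P\{v:v\to v'\}\le\lambda$ for every $v'$.
\end{enumerate}
Then, except with probability
$$
\big(e\mu/(L\lambda)\big)^L+2e^{-\lambda^2M/2},
$$
at most $2(L+1)\lambda M$ indices $l$ have $V_l\to V_{l'}$ for some $l'\ne l$.
\end{lemma}
\begin{IEEEproof}
Let $Q=\sum_{l'}\bar P\{v:v\to V_{l'}\}$. Its terms are independent. They lie in $[0,\lambda]$ by (ii), and $\avg Q\le\mu$ by (i). The Chernoff bound gives $\Pr(Q\ge L\lambda)\le(e\mu/(L\lambda))^L$.

Let $I_l$ indicate that $V_l\to V_{l'}$ for some $l'<l$, and put $\pi_l=\avg[I_l|V_1,\dots,V_{l-1}]$. Then
$$
\sum_l\pi_l\le\sum_l\sum_{l'<l}P_l\{v:v\to V_{l'}\}\le MQ .
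$$
By Azuma's inequality, $\sum_l(I_l-\pi_l)\le\lambda M$ except with probability $e^{-\lambda^2M/2}$. The same argument in the reverse order handles $l'>l$.
\end{IEEEproof}

\section{Strongly-limited adversary}\label{sec:strong}
We can now state our main result. Write $\omega*\nu=\omega(1-\nu)+\nu(1-\omega)$.

\begin{theorem}\label{thm:main}
For $0\le p\le\frac12$ we have $C_s(p)=\Gamma(p)$, where
$$
\Gamma(p)=\max_{\substack{0\le\omega,\nu\le1/2\\ \omega*\nu\le1-2p}}\min\big\{\h(\omega*p)-\h(p),\ \h(\nu)\big\}.
$$
In particular, $C_s(p)=1-\h(p)$ for $p\le\frac14$, and $0<C_s(p)<U(p)$ for $\frac14<p<\frac12$.
\end{theorem}

The bound \eqref{eq:U} is what remains if the term $\h(\nu)$ is dropped. It turns out to be numerically close. At $p=0.3$, for instance, $1-\h(p)\approx0.1187$, $U(p)\approx0.1141$ and $C_s(p)\approx0.1138$.

For the proof we put
$$
\theta=1-2p,\qquad\kappa=1-2\theta=4p-1 .
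$$
With $\rho=1-2\omega$ and $\sigma=1-2\nu$, the formula becomes
\begin{equation}\label{eq:Gamma}
\Gamma(p)=\max_{\substack{\rho,\sigma\in[0,1]\\\rho\sigma\ge\kappa}}\min\big\{\eta(\theta\rho)-\eta(\theta),\ \eta(\sigma)\big\}.
\end{equation}

\subsection{The adversary strategy}
As in \cite{mazumdar2014}, the adversary either imitates a codeword or simulates a BSC. Imitation is too expensive only if many codewords lie far from the imitated one. The new point is that these distant codewords are distinct, so they too must have large entropy.

\begin{proposition}\label{prop:upper}
Let $0<p\le\frac12$ and $0<\epsilon\le\frac15$, and let $\delta_n\in(0,1]$ satisfy $\log(1/\delta_n)=o(n)$. Suppose that, for all large $n$, the code $\cC_n$ has error probability at most $\epsilon$ against every $(p,\delta_n)$-limited strategy. Then the rate $R$ of the family satisfies $(1-2\epsilon)R\le\Gamma(p)$.
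\end{proposition}
\begin{IEEEproof}
Assume $R>0$. Write $M=|\cC_n|$, and pass to a subsequence on which $\frac1n\log M\to R$. Fix $0<q<p$, and put $\theta_q=1-2q$ and $\kappa_q=1-2\theta_q$. For large $n$ we have $e^{-2n(p-q)^2}\le\delta_n/2$.

Say that a codeword $g$ {\em guards} $x$ if $\ip xg<-\kappa_q$. Let $\cA$ be the set of codewords with at least $\delta_nM/2$ guards, and let $\cB=\cC_n\setminus\cA$.

\smallskip\noindent{\em Imitation.}
If $\cB\ne\emptyset$, use Lemma~\ref{lem:imitate} with this $\cB$ and $m=0$. The transmitted word guards $X'$ with probability less than $\delta_n/2$. When it does not, \eqref{eq:cost} is at most $q$. By Hoeffding's inequality the strategy is $(p,\delta_n)$-limited. Hence $|\cB|\le2\epsilon M+1$, and $|\cA|\ge M/2$ for large $n$.

\smallskip\noindent{\em Random noise.}
The channel BSC($q$) is also a $(p,\delta_n)$-limited strategy. Let $X$ be uniform on $\cA$, and let $Y$ be the output of this channel. The decoder recovers $X$ with probability at least $1-2\epsilon$. By Fano's inequality,
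$$
I(X;Y)\ge(1-2\epsilon)\log|\cA|-1 .
$$
Given $X$, draw $G$ uniformly from the guards of $X$, independently of the noise. Then $\ip XG<-\kappa_q$. Also $H(G|X)\ge\log(\delta_nM/2)$ and $H(G)\le\log M$, so
\begin{equation}\label{eq:small}
I(X;G)\le\log(2/\delta_n)=o(n).
\end{equation}
Apply Lemma~\ref{lem:entropy}, and take a limit point $(\rho,\sigma)$ as $n\to\infty$. It satisfies $\rho\sigma\ge\kappa_q$ and
$$
(1-2\epsilon)R\le\eta(\theta_q\rho)-\eta(\theta_q),\qquad R\le\eta(\sigma).
$$
Now take a limit point of these pairs as $q\uparrow p$, and compare with \eqref{eq:Gamma}.
\end{IEEEproof}

\subsection{The code and its decoder}
The data words of our code form $K$ clouds, as in superposition coding, where $K$ is a large constant. Opposite each cloud we place a smaller cloud of guard words, which are never decoded. A pattern that imitates a data word pulls every input toward the center of its cloud, and so it flips too many bits of the opposite guard words. The adversary can cancel this pull, as the vector $m$ in Lemma~\ref{lem:imitate} does. However, the decoder then detects the imitation, unless the transmitted word lies in one of a bounded number of the $K$ clouds.

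\begin{proposition}\label{prop:lower}
Let $0\le p<\frac12$, $0<R<\Gamma(p)$ and $0<\epsilon<1$. There are $\tau,\delta>0$ such that, for all large $n$, some code of size at least $2^{nR}$ has error probability at most $\epsilon$ against every $(p+\tau,\delta)$-limited strategy.
\end{proposition}
\begin{IEEEproof}
It is enough to treat lengths divisible by a fixed integer. Other lengths are reached by appending a bounded number of constant bits, which the decoder ignores, after increasing $R$ slightly and halving $\tau$.

\smallskip\noindent{\em Step 1: Parameters.}
As $\Gamma(p)>0$, a maximizer in \eqref{eq:Gamma} has both coordinates below $1$. Increasing them slightly gives rational $\rho,\sigma\in(0,1)$ with
$$
\rho\sigma>\kappa,\qquad R<J(\theta),\qquad R<\eta(\sigma),
$$
where $J(t)=\eta(\rho t)-\eta(t)$. Since $J$ is nondecreasing, we also have $R<J(1)=\eta(\rho)$. Put $c=2\log\frac{1+\rho}{1-\rho}$. Choose $0<\gamma<\theta/5$ with
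\begin{equation}\label{eq:gamma}
24\gamma<\rho\sigma-\kappa,\qquad J(\theta-5\gamma)-c\gamma\ge R+2\gamma .
\end{equation}
Then set
$$
K=\Big\lceil\frac{58}{\epsilon\gamma^3}\Big\rceil,\qquad\delta=\frac{\epsilon}{16K^2},\qquad\tau=\frac\gamma2 .
$$
We assume that $n/2^K$, $(1-\rho)n/2$ and $(1-\sigma)n/2$ are integers.

\smallskip\noindent{\em Step 2: Construction.}
Let $u_1,\dots,u_K$ be the rows of a $K\times n$ matrix in which all vectors of $\{\pm1\}^K$ occur equally often as columns. Then $\{u_j\}$ and $\{u_ju_k\}_{j<k}$ are orthonormal systems.

Let $S(u,r)=\{x\in\{\pm1\}^n:\ip xu=r\}$. For a word $u$ and $r\in\{\rho,\sigma\}$, this sphere has at least $2^{n\eta(r)}/(n+1)$ points. If $X$ is uniform on it and $v\in[-1,1]^n$, then Hoeffding's inequality for sampling without replacement \cite{hoeffding1963} gives
\begin{equation}\label{eq:conc}
\Pr\big(|\ip Xv-r\ip uv|>\gamma\big)\le2e^{-n\gamma^2/4}.
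\end{equation}

Let $N=\lceil2^{nR}\rceil$. For each $j$, draw $KN$ {\em data words} of class $j$ uniformly from $S(u_j,\rho)$, and $N$ {\em guard words} of class $j$ uniformly from $S(-u_j,\sigma)$. All draws are independent. There are $M=K^2N$ data words.

On receiving $y$, the decoder calls a data word $x'$ of class $k$ a {\em candidate} if
\begin{equation}\label{eq:cand}
|\ip y{u_k}-\rho\ip y{x'}|\le4\gamma .
\end{equation}
It outputs a candidate with the largest $\ip y{x'}$, or an arbitrary codeword if there is no candidate.

\smallskip\noindent{\em Step 3: The effect of the guard words.}
Call a pattern $s=(a,b)$ {\em tame} if
\begin{equation}\label{eq:tame}
\beta-\sigma\ip a{u_k}\ge\theta-2\gamma\quad\text{for all }k .
\end{equation}
By Bessel's inequality, some $k$ has $|\ip a{u_k}|\le K^{-1/2}\le\gamma$. So a tame pattern has $\beta\ge\theta-3\gamma$.

Suppose that \eqref{eq:tame} fails for some $k$. By \eqref{eq:pattern} and \eqref{eq:conc}, a guard word $g$ of class $k$ has $\ip{s(g)}g<\theta-\gamma$ with probability $1-o(1)$. This holds for at least half of these words, except with probability $e^{-\Omega(N)}$. A union bound over patterns gives the following with probability $1-o(1)$.
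\begin{itemize}
\item[(A)] Every pattern that is not tame flips more than $(p+\tau)n$ bits in each of at least $N/2$ guard words.
\end{itemize}

\smallskip\noindent{\em Step 4: Typical data words.}
Fix a tame pattern $s$. Call a class $j$ {\em good} if $|\ip a{u_j}|\le\gamma$ and $|\ip b{u_ju_k}|\le\gamma$ for all $k\ne j$. By Bessel's inequality, at most $\gamma^{-2}+2\gamma^{-2}$ classes are not good.

Consider pairs $(j,x)$ with $x\in S(u_j,\rho)$. Call such a pair {\em typical} if $j$ is good and
$$
|\ip xv-\rho\ip{u_j}v|\le\gamma\quad\text{for }v=a,bu_1,\dots,bu_K .
$$
By \eqref{eq:conc} and Hoeffding's inequality, at most $4M/(K\gamma^2)$ data words are not typical, except with probability $e^{-\Omega(N)}$.

Let $(j,x)$ be typical and $y=s(x)$. From \eqref{eq:pattern} and the identity $\ip y{u_k}=\ip a{u_k}+\ip x{bu_k}$ we get
\begin{gather}
|\ip yx-\beta|\le2\gamma,\qquad|\ip y{u_j}-\rho\beta|\le2\gamma,\label{eq:t1}\\
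\ip y{u_k}\le\ip a{u_k}+2\gamma\quad(k\ne j).\label{eq:t2}
\end{gather}
By \eqref{eq:t1}, the word $x$ is a candidate.

Write $(j,x)\to(k,x')$ if $(j,x)$ is typical and $y=s(x)$ satisfies both \eqref{eq:cand} and $\ip y{x'}\ge\beta-2\gamma$. A typical data word is decoded correctly unless it is related in this way to another data word. We now check the two hypotheses of Lemma~\ref{lem:sample}.

\smallskip\noindent{\em Step 5: Hypothesis (i).}
Fix $y$ and $k$. Fix also a value $t\in[\theta-5\gamma,1]$ with $|\ip y{u_k}-\rho t|\le4\gamma$. Let $\tilde X\in\{\pm1\}^n$ have independent coordinates and mean $\rho u_k$, and put
$$
W=\prod_i\frac{1+t\tilde X_iy_i}2\ge0 .
$$
If $\ip y{\tilde X}=t$, then $W=2^{-n\eta(t)}$. By independence,
\begin{align*}
\frac1n\log\avg W&=-\eta(\rho t)+\frac{\ip y{u_k}-\rho t}2\log\frac{1+\rho t}{1-\rho t}\\
&\le-\eta(\rho t)+c\gamma .
\end{align*}
Markov's inequality and \eqref{eq:gamma} now give
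$$
\Pr\big(\ip y{\tilde X}=t\big)\le2^{-n(J(t)-c\gamma)}\le2^{-n(R+2\gamma)} .
$$
The uniform law on $S(u_k,\rho)$ is at most $n+1$ times the law of $\tilde X$, and $\ip y{x'}$ takes at most $n+1$ values. So (i) holds with $\mu=2^{-\gamma n}$ for large $n$.

\smallskip\noindent{\em Step 6: Hypothesis (ii).}
We claim that if $(j,x)\to(k,x')$ and $j\ne k$, then $\ip x{bx'}>2\gamma$. Suppose not. Then by \eqref{eq:pattern},
$$
\beta-2\gamma\le\ip y{x'}=\ip a{x'}+\ip x{bx'}\le1-\beta+2\gamma,
$$
so $\beta\le\frac12+2\gamma$. By \eqref{eq:t2} and \eqref{eq:cand},
$$
\ip a{u_k}\ge\rho\ip y{x'}-6\gamma\ge\rho\beta-8\gamma .
$$
Substituting both bounds in \eqref{eq:tame} gives
$$
\theta-2\gamma\le\beta(1-\rho\sigma)+8\gamma\le\frac{1-\rho\sigma}2+10\gamma .
$$
This says that $\rho\sigma\le\kappa+24\gamma$, contrary to \eqref{eq:gamma}. The claim follows.

Now fix $(k,x')$. At most $\gamma^{-2}$ classes $j$ have $|\ip{u_j}{bx'}|>\gamma$. For every other class $j\ne k$, the claim and \eqref{eq:conc} show that $(j,X)\to(k,x')$ has probability at most $2e^{-n\gamma^2/4}$. So (ii) holds with $\lambda=3/(K\gamma^2)$ for large $n$.

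\smallskip\noindent{\em Step 7: Conclusion.}
Apply Lemma~\ref{lem:sample} to the data words, labeled by their classes, with $L=3/\gamma$. Its exceptional probability is $O(8^{-n})$, uniformly in $s$, and $2(L+1)\lambda\le24/(K\gamma^3)$. Count also the atypical data words and all $M/K$ guard words as errors. A union bound over patterns gives the following with probability $1-o(1)$.
\begin{itemize}
\item[(B)] Under every tame pattern, at most $29M/(K\gamma^3)\le\epsilon M/2$ of the drawn words are decoded wrongly.
\end{itemize}

Two given draws coincide with probability at most $(n+1)2^{-n\min\{\eta(\rho),\eta(\sigma)\}}=o(1/N)$. Hence, with probability $1-o(1)$, at most $N/4$ draws coincide with another draw. Fix an outcome with this property and with (A) and (B). Delete all such draws, and let $\cC$ consist of the remaining words. Then $M\le|\cC|\le2M$, and the deletion creates no new decoding errors.

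By (A), a pattern that is not tame flips more than $(p+\tau)n$ bits in at least $N/4\ge|\cC|/(8K^2)$ codewords. The pattern is independent of the codeword. So a $(p+\tau,\delta)$-limited strategy is tame except with probability $8K^2\delta=\epsilon/2$. By (B), the error probability is at most $\epsilon$.
\end{IEEEproof}

\subsection{Proof of Thm.~\ref{thm:main}}
\begin{IEEEproof}
A strongly-$p$-limited adversary is $(p+\tau,\delta)$-limited for all large $n$, whatever the constants $\tau,\delta>0$. So Proposition~\ref{prop:lower} gives $C_s(p)\ge\Gamma(p)$. At $p=\frac12$ this is trivial, since $\Gamma(\frac12)=0$.

The upper bound is trivial at $p=0$. For $p>0$, take a family counted in $C_{s,\epsilon/2}(p)$. At each length, choose a $(p,1/n)$-limited strategy that maximizes the error probability. These strategies form a strongly-$p$-limited adversary, so the maximum is at most $\epsilon$ for large $n$. Apply Proposition~\ref{prop:upper} with $\delta_n=1/n$, and let $\epsilon\to0$.

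If $p\le\frac14$, then $\rho=\sigma=0$ is optimal in \eqref{eq:Gamma}. If $\frac14<p<\frac12$, the choice $\rho=\sigma=\sqrt\kappa$ shows that $\Gamma(p)>0$. A maximizer therefore has $\sigma<1$, and hence $\rho>\kappa$. Thus $\Gamma(p)<\eta(\theta\kappa)-\eta(\theta)=U(p)$.
\end{IEEEproof}

The gap between $C_s(p)$ and $U(p)$ is due entirely to the requirement that codewords be distinct.

\begin{corollary}
Suppose that the deterministic encoder may map different messages to the same word, that the message is uniform, and that the decoder must recover the message. Then the capacity, defined as in \eqref{eq:cap}, is $U(p)$ for $0\le p\le\frac12$.
\end{corollary}
\begin{IEEEproof}
Note that $U(p)$ is the maximum of $\eta(\theta\rho)-\eta(\theta)$ over $\rho\in[0,1]$ with $\rho\ge\kappa$. In Proposition~\ref{prop:lower}, take $\sigma=1$ and delete nothing. The condition $R<\eta(\sigma)$ was used only for the deletion, so every $R<U(p)$ is achievable.

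For the converse, let $\cA$, $\cB$ and the sets of guards in Proposition~\ref{prop:upper} be sets of messages. Lemma~\ref{lem:imitate} holds for messages with the same proof. The lower bound on $I(X;Y)$ and \eqref{eq:small} pass from messages to codewords by data processing. We lose only the inequality $R\le\eta(\sigma)$, and we still have $\rho\ge\rho\sigma\ge\kappa$ in the limit.
\end{IEEEproof}

\subsection{Erasure channel}
Suppose now that each map of a pattern either passes the bit or erases it, depending on its value, and that the budget counts erasures. Define $C^{\rm er}_s(p)$ as in \eqref{eq:cap}. The bound $C_s^{\rm er}(p)\le(1-p)\h(p)$ for $p\ge\frac12$ is stated in \cite{mazumdar2014}.

\begin{theorem}
For $0\le p\le1$,
$$
C^{\rm er}_s(p)=\max_{\substack{0\le\omega,\nu\le1/2\\\omega*\nu\le1-p}}\min\big\{(1-p)\h(\omega),\ \h(\nu)\big\}.
$$
This equals $1-p$ for $p\le\frac12$. It lies strictly between $0$ and $(1-p)\h(p)$ for $\frac12<p<1$.
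\end{theorem}
\begin{IEEEproof}
Write an erasure as $0$. There are again $4^n$ patterns $s(x)=a+bx$, now with $(a_i,b_i)\in\{(0,1),(0,0),(\pm\frac12,\frac12)\}$. They satisfy \eqref{eq:pattern}, and the erased fraction is $1-\ip{s(x)}x$. Put $\theta=1-p$ and $\kappa=1-2\theta$. The claimed formula is \eqref{eq:Gamma} with $\theta\eta(\rho)$ in place of $\eta(\theta\rho)-\eta(\theta)$. We list the changes to the proof.

Lemma~\ref{lem:entropy} holds with this replacement for the erasure channel BEC($q$), with $\theta_q=1-q$ in the role of $\theta$. Indeed, $Y_i$ is $X_i$ times an independent $\{0,1\}$-valued variable of mean $\theta_q$. So $H(Y_i|T_i)=\h(q)+\theta_q\avg\eta(\alpha_i)$ and $H(Y|X)=n\h(q)$, and the other steps are the same.

In Proposition~\ref{prop:upper}, use BEC($q$), and imitate by $x\mapsto(x+X')/2$. This output is symmetric in $x$ and $X'$, so the first part of Lemma~\ref{lem:imitate} holds. The erased fraction is at most $(1+\kappa_q)/2=q$ unless $x$ guards $X'$.

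In Proposition~\ref{prop:lower}, put $J(t)=t\eta(\rho)$. Require also, both of candidates and in the relation $\to$, that $x'$ agree with $y$ on all unerased positions. The transmitted word meets this requirement, and only Step~5 changes. There $t=\ip y{x'}$ must equal the unerased fraction of $y$. The probability that $\tilde X$ agrees with $y$ on the unerased positions has normalized logarithm
$$
-t\eta(\rho)+\frac{\ip y{u_k}-\rho t}2\log\frac{1+\rho}{1-\rho}\le-J(t)+c\gamma,
$$
as Step~5 requires. The last two assertions follow as in the proof of Thm.~\ref{thm:main}.
\end{IEEEproof}

\section{A code family with vanishing error}\label{sec:zero}
We return to bit flips. In Proposition~\ref{prop:lower}, $\delta$ shrinks with $\epsilon$, whereas the $o(1)$ term of an adversary may decay arbitrarily slowly. So the codes for different $\epsilon$ need not combine into one family with vanishing error. We conclude by showing that from $p=\frac14$ on, no such family of positive rate exists.

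\begin{theorem}\label{thm:zero}
We have $C_{s,0}(p)=1-\h(p)$ for $p<\frac14$, and $C_{s,0}(p)=0$ for $p\ge\frac14$. In fact, for every code family of unbounded size there is a strongly-$\frac14$-limited adversary under which the error probability does not tend to $0$.
\end{theorem}

The second part needs neither the counter nor the relaxation to expected cost in \cite{guruswami2013}. In exchange, the lower bound on the error probability depends on the family, which is unavoidable by Thm.~\ref{thm:main}. The proof uses a limit of the codes in Hilbert space, in the spirit of the Dovbysh--Sudakov representation \cite{panchenko2010}.

\begin{IEEEproof}
{\em Case 1: $p<\frac14$.}
The upper bound follows from Thm.~\ref{thm:main}. Let $0<R<1-\h(p)$. Since $\theta=1-2p>\frac12$, there is $\gamma>0$ with $6\gamma\le2\theta-1$ and $1-\eta(\theta-3\gamma)\ge R+2\gamma$. Draw $M=\lceil2^{nR}\rceil$ independent uniform words, and decode to the nearest one.

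For a pattern with $\beta\ge\theta-2\gamma$, write $x\to x'$ if $\ip{s(x)}{x'}\ge\theta-3\gamma$. The entropy bound on the volume of a ball gives hypothesis (i) of Lemma~\ref{lem:sample} with $\mu=2^{-\gamma n}$. By \eqref{eq:pattern}, $x\to x'$ forces $\ip x{bx'}\ge2\theta-1-5\gamma\ge\gamma$. So (ii) holds with $\lambda=1/n$ for large $n$. With $L=3/\gamma$, the exceptional probability is $o(4^{-n})$.

Thus, with probability $1-o(1)$, each such pattern relates only $O(M/n)$ words to another word. By Hoeffding's inequality and a union bound, we may also assume that for every pattern only $O(M/n)$ words have $|\ip ax|>\gamma$. By Markov's inequality, we may assume that only $o(M)$ words are repeated. We delete these.

By \eqref{eq:pattern}, the patterns with $\beta\ge\theta-2\gamma$ now cause error probability $O(1/n)$. Every other pattern flips more than $(p+\gamma/2)n$ bits in at least half of the codewords. A strongly-$p$-limited adversary therefore uses such patterns with probability $o(1)$.

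\smallskip\noindent{\em Case 2: $p\ge\frac14$.}
It suffices to prove the last assertion. We work along a subsequence on which $|\cC_n|\to\infty$, refining it as needed. At other lengths the adversary does nothing. We shall find sets $\cB\subseteq\cC_n$, with $|\cB|/|\cC_n|$ bounded away from $0$, and vectors $m\in[-1,1]^n$ with the following property. For independent uniform $X\in\cC_n$ and $X'\in\cB$, the variable
$$
D=\ip X{X'-m}+\ip{X'}m
$$
satisfies $\Pr(D<-\tau)\to0$ for every $\tau>0$. By \eqref{eq:cost} and Hoeffding's inequality, the adversary of Lemma~\ref{lem:imitate} is then strongly-$\frac14$-limited. It also keeps the error probability bounded away from $0$ along the subsequence.

The operator $v\mapsto\avg[\ip XvX]$ is positive semidefinite and has trace $1$. Let $\psi_1,\dots,\psi_n$ be an orthonormal eigenbasis, with eigenvalues $\Lambda_1\ge\Lambda_2\ge\cdots$. Then $\Lambda_l\le1/l$. So the projection $\Pi$ onto the span of $\psi_1,\dots,\psi_d$ satisfies
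\begin{equation}\label{eq:tail}
\avg\ip X{v-\Pi v}^2\le\|v\|^2/d\quad\text{for all }v .
\end{equation}
Let $\xi(x)=(\ip x{\psi_1},\dots,\ip x{\psi_n},0,0,\dots)$. This point lies in the unit ball $\cK$ of $\ell^2$, which is compact and metrizable under coordinatewise convergence. Along a subsequence, the law of $\xi(X)$ converges weakly to a probability measure $\pi$ on $\cK$.

Suppose first that $\pi$ is concentrated at $0$. Then $\Lambda_1=\avg\,\xi_1(X)^2\to0$. Take $\cB=\cC_n$ and $m=0$. Then $\avg D^2\le\Lambda_1\to0$, as required.

Otherwise, cover $\cK\setminus\{0\}$ by the open $\ell^2$-balls with centers $w\in\cK\setminus\{0\}$ and radii $\|w\|_2^2/6$. These are Borel sets, and by separability countably many of them suffice. So one of them, with center $w$ and radius $r$, has mass $\pi_0>0$. For each fixed $d$, the set
$$
O_d=\Big\{\xi\in\cK:\sum_{l\le d}(\xi_l-w_l)^2<r^2\Big\}
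$$
is open under coordinatewise convergence, and $\pi(O_d)\ge\pi_0$. Hence $\liminf_n\Pr(\xi(X)\in O_d)\ge\pi_0$. Let $d=d_n\le n$ tend to infinity so slowly that
$$
\cB=\{x\in\cC_n:\xi(x)\in O_{d}\}
$$
has at least $\pi_0|\cC_n|/2$ words for large $n$. Let $m$ be the mean of $\cB$.

Put $\bar w=\sum_{l\le d}w_l\psi_l$. Then $\Pi X'$ is within distance $r$ of $\bar w$, and by convexity so is $\Pi m$. All three vectors have norm at most $1$. Therefore
$$
\ip X{\Pi(X'-m)}+\ip{\Pi X'}{\Pi m}\ge\|\bar w\|^2-4r,
$$
and the right side tends to $\|w\|_2^2/3>0$. The left side differs from $D$ by
$$
\ip X{(X'-m)-\Pi(X'-m)}+\ip{X'}{m-\Pi m}.
$$
By \eqref{eq:tail}, these two terms have second moments at most $4/d$ and $2/(\pi_0d)$. Both bounds tend to $0$, so $\Pr(D<0)\to0$.
\end{IEEEproof}

Two questions remain. Proposition~\ref{prop:upper} does not cover an adversary that may exceed its budget only with exponentially small probability, and we do not know how the capacity depends on that exponent. Also, our codes are random, and we have no efficient construction that attains $\Gamma(p)$ for $p>\frac14$.

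\end{document}
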